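\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\EP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tf}{\widetilde f_\rho}
\newcommand{\hL}{\widehat L}
\newcommand{\tL}{\widetilde L}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Sharp Convergence of Online Pairwise Learning with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
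The Online Pairwise lEaRning Algorithm (OPERA) of Ying and Zhou is an
unregularized, unconstrained gradient method for the pairwise least-square
loss in a reproducing kernel Hilbert space. They proved that its last
iterate converges almost surely for step sizes of order $t^{-\theta}$ with
$1/2<\theta<1$. We determine the exact worst-case order of its mean-square
sample error for every $0<\theta<1$, and prove a high-probability bound with
a sharp exponent. In this range, almost sure convergence holds for all kernels
and all distributions with bounded outputs if and only if $\theta\ge1/3$.
Under a source condition of order $\beta$, suitable step sizes give the
root-mean-square rate $T^{-\beta/(2\beta+1)}$ of univariate learning, which
answers a question of Ying and Zhou. More generally, they give the minimax
rate $T^{-\beta/(2\beta+s)}$ whenever $2\beta+s>1$. Here $s$ is the exponent
of a marginal effective dimension, which never exceeds the usual effective
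dimension and has half its exponent for Sobolev kernels. The proofs use a
contraction estimate in a time-dependent norm and a covariance bound that
holds for every realization of the inputs.
\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be compact, and let $z_t=(x_t,y_t)$, $t\ge1$, be
independent samples from a distribution $\rho$ on $\X\times[-M,M]$ with
marginal $\rho_\X$. In ranking, metric learning and AUC maximization, a
hypothesis is a function of two inputs and its loss is evaluated on two
examples. We take hypotheses from the reproducing kernel Hilbert space (RKHS)
$\HK$ of a Mercer kernel $K:\X^2\times\X^2\to\R$. We write
$K_{(x,x')}=K((x,x'),\cdot)$ and fix $\kappa>0$ with
$\|K_{(x,x')}\|_K\le\kappa$ for all $x,x'$.

An online method for such a problem compares each new example with the
earlier ones. The current iterate has already been fitted to those examples,
so the stochastic gradient is conditionally biased. Ying and Zhou \cite{YZ}
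showed that their algorithm OPERA converges in spite of this bias. Their
theorem requires square-summable polynomial step sizes, and its best $L^2$
rate is $T^{-1/6}$ up to logarithms. Chen and Lei \cite{CL} later obtained
rates arbitrarily close to $T^{-1/4}$ in this norm.

In this paper we prove a sharp form of the main theorem of \cite{YZ} and find
the exact decay exponent at which almost sure convergence fails. We also show
that the reuse of examples does not prevent minimax optimality: with suitable
step sizes, the last iterate of OPERA attains optimal rates, which can be
arbitrarily close to $T^{-1/2}$.

Section \ref{sec:main} states the results and applies them to specific
kernels. Section \ref{sec:related} compares them with earlier work. Section
\ref{sec:tech} contains the error decomposition and the general estimates,
from which Section \ref{sec:proofs} derives the theorems. Section
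\ref{sec:concl} lists some remaining questions. Two computational lemmas are
proved in the Appendix.

\section{Main Results}\label{sec:main}

Let $\|\cdot\|_\rho$ be the norm of
$L^2_\rho=L^2(\X^2,\rho_\X\otimes\rho_\X)$ and let $f_\rho(x)=\EX[y|x]$. The risk
\[
\cE(f)=\iint (f(x,x')-y+y')^2\,d\rho(x,y)\,d\rho(x',y')
\]
is minimized by $\tf(x,x')=f_\rho(x)-f_\rho(x')$, and
$\cE(f)-\cE(\tf)=\|f-\tf\|_\rho^2$.

\begin{definition}[OPERA, \cite{YZ}]
For step sizes $0<\gamma_t\le\kappa^{-2}$, put $f_1=f_2=0$ and
\begin{equation}\label{eq:opera}
f_{t+1}=f_t-\frac{\gamma_t}{t-1}\sum_{j=1}^{t-1}
\bigl(f_t(x_t,x_j)-y_t+y_j\bigr)K_{(x_t,x_j)},\qquad t\ge2 .
\end{equation}
\end{definition}

We use the integral operator and the $\cK$-functional
\[
Lf=\iint f(x,x')K_{(x,x')}\,d\rho_\X(x)\,d\rho_\X(x'),\qquad
\cK(u,\tf)=\inf_{f\in\HK}\{\|f-\tf\|_\rho+u\|f\|_K\}.
\]
The population version of \eqref{eq:opera} is $g_2=0$,
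$g_{t+1}=g_t-\gamma_tL(g_t-\tf)$. We call $\|g_{T+1}-\tf\|_\rho$ the
approximation error and $\|f_{T+1}-g_{T+1}\|_\rho$ the sample error. Our first
results concern the step sizes
\begin{equation}\label{eq:poly}
\gamma_t=t^{-\theta}/\mu,\qquad 0<\theta<1,\quad\mu\ge\kappa^2 .
\end{equation}
Define
\[
r_T=\begin{cases}
T^{-\theta/2},&0<\theta<1/2,\\
T^{-1/4}\sqrt{\log T},&\theta=1/2,\\
T^{-(1-\theta)/2},&1/2<\theta<1.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let the step sizes be given by \eqref{eq:poly}. There is a constant $C$,
depending only on $\theta,\mu,\kappa,M$, such that the following hold for all
$T\ge2$.
\begin{itemize}
\item[(a)] $\bigl(\EX\|f_{T+1}-\tf\|_\rho^2\bigr)^{1/2}\le
\cK\bigl(\sqrt\mu\,T^{-\frac{1-\theta}2},\tf\bigr)+Cr_T$.
\item[(b)] If $\exp(-T^{\theta/2})\le\delta<1$, then with probability at least
$1-\delta$,
\[
\|f_{T+1}-\tf\|_\rho\le\cK\bigl(\sqrt\mu\,T^{-\frac{1-\theta}2},\tf\bigr)
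+C\bigl(r_T+T^{\frac{1-3\theta}2}\bigr)\log\frac2\delta .
\]
\end{itemize}
In both parts, the first term bounds the approximation error and the second
bounds the sample error.
\end{theorem}

For $\theta\ge1/2$ we have $T^{(1-3\theta)/2}=O(r_T)$. The restriction on
$\delta$ only excludes values for which $r_T\log(2/\delta)$ is already bounded
below by a positive constant. Both estimates of the sample error are sharp.

\begin{theorem}\label{thm:lower}
Let $\X=[0,1]$, $\kappa=M=1$, and let the step sizes be given by
\eqref{eq:poly}.
\begin{itemize}
\item[(a)] There is $c=c(\theta,\mu)>0$ such that, for every $T\ge2$, some pair
$(K,\rho)$ with $\tf=0$ satisfies $\EX\|f_{T+1}\|_\rho^2\ge c\,r_T^2$.
\item[(b)] If $\theta<1/2$, there is one pair $(K,\rho)$ such that, for every
$\epsilon>0$,
\[
\limsup_{T\to\infty}\,T^{\frac{3\theta-1}2+\epsilon}\,
\|f_{T+1}-g_{T+1}\|_\rho=\infty\qquad\text{almost surely.}
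\]
\end{itemize}
\end{theorem}

The sample error therefore tends to zero in mean square for every $\theta$, but
its trajectories can be unbounded when $\theta<1/3$. The next theorem includes
the boundary case, which Theorem \ref{thm:main} does not decide.

\begin{theorem}\label{thm:as}
Let the step sizes be given by \eqref{eq:poly}. If $1/3\le\theta<1$, then for
every $K$ and $\rho$,
\[
\|f_{T+1}-\tf\|_\rho\longrightarrow\inf_{f\in\HK}\|f-\tf\|_\rho
\qquad\text{almost surely.}
\]
If $0<\theta<1/3$, there are $K$ and $\rho$ for which
$\limsup_T\|f_{T+1}-\tf\|_\rho=\infty$ almost surely.
\end{theorem}

For explicit rates we assume the source condition
\begin{equation}\label{eq:source}
\tf=L^\beta h\quad\text{for some $\beta>0$ and $\|h\|_\rho\le R$.}
\end{equation}
Let $\cN(\lambda)=\Tr(L(L+\lambda I)^{-1})$ be the effective dimension.

\begin{theorem}\label{thm:anytime}
Assume \eqref{eq:source}, and use \eqref{eq:poly} with
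$\theta=2\beta/(2\beta+1)$. Suppose that either
\begin{itemize}
\item[(a)] $\beta<1/2$; or
\item[(b)] $\cN(\lambda)\le c_s\lambda^{-s}$ for some $s\in(0,1)$ and all
$\lambda>0$, and $1/2\le\beta\le1-s/2$.
\end{itemize}
Then $(\EX\|f_{T+1}-\tf\|_\rho^2)^{1/2}\le CT^{-\beta/(2\beta+1)}$ for all
$T\ge2$, with $C$ independent of $T$.
\end{theorem}

When the step sizes may depend on $T$, the upper restriction on $\beta$
disappears and a smaller measure of capacity suffices. Write
$v\otimes v=\langle\cdot,v\rangle_Kv$ and put
\[
m_1(x)=\int K_{(x,x')}\,d\rho_\X(x'),\qquad
A_1(x)=\int K_{(x,x')}\otimes K_{(x,x')}\,d\rho_\X(x').
\]
Define $m_2(x)$ and $A_2(x)$ in the same way, with $K_{(x',x)}$ in place of
$K_{(x,x')}$.

\begin{definition}
The marginal effective dimension is
$\cN_*(\lambda)=\Tr(Q(L+\lambda I)^{-1})$, where
\[
Q=\frac14\sum_{i=1}^2\int\bigl(m_i(x)\otimes m_i(x)+\kappa^{-2}A_i(x)^2\bigr)
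\,d\rho_\X(x).
\]
\end{definition}

Since $m_i\otimes m_i\preceq A_i$, $A_i^2\preceq\kappa^2A_i$ and $\EX A_i=L$ on
$\HK$, we always have $\cN_*(\lambda)\le\cN(\lambda)\le\kappa^2/\lambda$.

\begin{theorem}\label{thm:minimax}
Assume \eqref{eq:source} and $\cN_*(\lambda)\le c_s\lambda^{-s}$ for all
$\lambda>0$, where $0<s\le1$ and $2\beta+s>1$. Given $T\ge2$, choose
\begin{equation}\label{eq:horizon}
\gamma_t=\kappa^{-2}\,T^{\frac1{2\beta+s}-1}\Bigl(1-\frac{t-1}T\Bigr)^{1/s},
\qquad 2\le t\le T.
\end{equation}
Then, with $C$ depending only on $\beta,s,c_s,R,\kappa,M$,
\[
\bigl(\EX\|f_{T+1}-\tf\|_\rho^2\bigr)^{1/2}\le C\,T^{-\frac\beta{2\beta+s}} .
\]
In particular, $s=1$ gives the rate $T^{-\beta/(2\beta+1)}$ for every $\beta>0$
with no capacity assumption.
\end{theorem}

\subsection{Examples with specific pairwise kernels}

Let $\X=[0,1]^d$ with $\rho_\X$ uniform, and consider
\[
K((x,x'),(u,u'))=\sum_{k,l\in\mathbb Z^d}\sigma_{kl}
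\cos\bigl(2\pi k\cdot(x-u)+2\pi l\cdot(x'-u')\bigr),\qquad
\kappa^2=\sum_{k,l}\sigma_{kl}.
\]
The \emph{Sobolev kernel} has $\sigma_{kl}=(1+|k|^2+|l|^2)^{-\alpha}$ with
$\alpha>d$. The \emph{product kernel} has
$\sigma_{kl}=(1+|k|^2)^{-\alpha}(1+|l|^2)^{-\alpha}$ with $\alpha>d/2$. Let
$\|f\|_{H^r}^2=\sum_k(1+|k|^2)^r|\widehat f(k)|^2$ be the periodic Sobolev norm
on $\X$.

\begin{proposition}\label{prop:example}
Let $r>0$. For either kernel the following hold.
\begin{itemize}
\item[(a)] $\cN_*(\lambda)=O(\lambda^{-d/(2\alpha)})$. If
$\|f_\rho\|_{H^r}\le1$, then \eqref{eq:source} holds with $\beta=r/(2\alpha)$
and $R=\sqrt2$.
\item[(b)] For every estimator $\widehat f$ based on $T$ examples, there is
$\rho$ with uniform marginal, $|y|\le1$ and $\|f_\rho\|_{H^r}\le1$ such that
$\EX\|\widehat f-\tf\|_\rho^2\ge c(r,d)\,T^{-2r/(2r+d)}$, where $c(r,d)>0$.
\end{itemize}
\end{proposition}

Here $\beta/(2\beta+s)=r/(2r+d)$. The product kernels thus show that the rate of
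Theorem \ref{thm:minimax} is minimax optimal for every admissible $(\beta,s)$
with $s<1$. Letting $s\to1$ shows that its exponent is also optimal at $s=1$.

For the Sobolev kernel, $\cN(\lambda)$ has order $\lambda^{-d/\alpha}$, which
corresponds to the rate $T^{-r/(2r+2d)}$ of regression in $2d$ variables. If
$2r+d>2\alpha$, OPERA attains the rate $T^{-r/(2r+d)}$ of regression in $d$
variables, although the kernel does not restrict the hypotheses to the form
$g(x)-g(x')$.

\section{Related Work and Discussions}\label{sec:related}

We begin with pairwise learning. The closest result is Theorem 1 of \cite{YZ}.
For $1/2<\theta<1$ it gives, with probability $1-\delta$,
\[
\|f_{T+1}-\tf\|_\rho\le
\cK\bigl(\sqrt{6\mu}(1+\kappa)T^{-\frac{1-\theta}2},\tf\bigr)
+CT^{-\min(\theta-\frac12,\frac{1-\theta}2)}\log T\,\log\frac{8T}\delta .
\]
Theorem \ref{thm:main} improves the exponent for $\theta<2/3$, removes both
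factors $\log T$ for $\theta>1/2$, and extends to $\theta\le1/2$. Under
\eqref{eq:source}, the rate in \cite{YZ} is
$T^{-\min(\beta/(2\beta+2),1/6)}$ up to logarithms. The conclusion of that paper
raises the problem of closing the gap to the univariate rate
$T^{-\beta/(2\beta+1)}$ in expectation. Theorems \ref{thm:anytime} and
\ref{thm:minimax} close it.

The best later rate that we know for OPERA with a general kernel is due to Chen
and Lei \cite{CL}. By showing that the iterates are almost bounded with high
probability, they obtained excess risk rates arbitrarily close to $T^{-1/2}$,
that is, $T^{-1/4+\epsilon}$ in the norm $\|\cdot\|_\rho$. For $\beta\ge1/2$,
Theorem \ref{thm:main}(b) with $\theta=1/2$ gives
$T^{-1/4}\sqrt{\log T}\log(2/\delta)$. In mean square, Theorem
\ref{thm:minimax} is polynomially faster than $T^{-1/4}$ for every $\beta>1/2$,
even with $s=1$. Rates close to $1/T$ in squared error were obtained for the
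linear case in \cite{BLYZ}. Other work treats bounded hypothesis classes
\cite{Wang,Kar}, general convex losses \cite{YZ2,LLZZ}, and a different
algorithm with Tikhonov regularization, for which nearly optimal rates are known
\cite{WH}. We know of no earlier determination of the threshold in Theorem
\ref{thm:as}, and of no bound for OPERA in terms of a marginal capacity. An
analogous reduction from $2d$ to $d$ is known for local averaging in dyadic
regression \cite{GNP}.

We turn to univariate online learning. The rate $T^{-\beta/(2\beta+1)}$ goes
back, up to logarithms, to Ying and Pontil \cite{YP}. Capacity-dependent rates
were proved for averaged iterates in \cite{DB} and for the last iterate in
\cite{GS}; Theorem \ref{thm:anytime}(b) is a pairwise counterpart of the latter.
Li et al.\ \cite{Li} showed that schedules which decay to zero as a power of the
remaining time make the univariate last iterate minimax optimal without
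logarithms. The schedule \eqref{eq:horizon} is of their form. Lei, Shi and Guo
\cite{LSG} assume a minimizer in the RKHS and prove, for smooth losses, almost
sure convergence when $\theta>1/2$ and convergence in expectation when
$\theta>1/3$. The threshold in Theorem \ref{thm:as} has a different origin.
Without a minimizer, $\|f_t\|_K$ can grow almost as fast as $t^{(1-\theta)/2}$,
and one rare input can then move the iterate by almost $t^{(1-3\theta)/2}$.

Several ingredients of our proofs come from earlier work. The split into a
predictable part and a martingale part is from \cite{YZ}. Comparison with the
population iteration and concentration of preconditioned operators are standard
in kernel regression \cite{CDV,LR}, as is the Hoeffding decomposition in ranking
\cite{CLV}. Bounding the covariance of the iterate by a multiple of the identity,
and substituting this bound into the recursion, is a known device for
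independent gradients \cite{Jain}. The additional work here deals with the
dependence caused by reusing examples. It is contained in Theorem
\ref{thm:contraction}, Lemma \ref{lem:cov} and Theorem \ref{thm:noise}.

\section{Error Decomposition and Technical Estimates}\label{sec:tech}

Replacing $(K,\gamma_t,y)$ by $(K/\kappa^2,\kappa^2\gamma_t,y/M)$ divides the
iterates by $M$. We may therefore assume $\kappa=M=1$. The step sizes are
nonincreasing and lie in $(0,1]$.

We write $\|\cdot\|$ for the norm of $\HK$ and for the operator norm,
$\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm, and
$\|V\|_{L^p}=(\EX\|V\|^p)^{1/p}$. On $\HK$ we have $\Tr L\le1$ and
$\|v\|_\rho=\|L^{1/2}v\|$. The symbol $\EX_t$ denotes expectation given
$z_1,\dots,z_{t-1}$. In this section the constants in $\lesssim$ are absolute
unless indicated by a subscript. For a terminal time $T$, put
\[
\omega_t^T(\sigma)=\prod_{i=t}^T(1-\gamma_i\sigma),\qquad
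\tau_t=1+\sum_{i=2}^{t-1}\gamma_i,\qquad b_t=1+\sum_{i=t+1}^T\gamma_i .
\]
Empty sums are $0$ and empty products are $1$. Note that
$(t-1)\gamma_t\le\tau_t\le t$. Let
\[
\hL_t=\frac1{t-1}\sum_{j<t}K_{(x_t,x_j)}\otimes K_{(x_t,x_j)},\qquad
\tL_t=\EX_t\hL_t=\frac1{t-1}\sum_{j<t}A_2(x_j).
\]

We expand around the deterministic sequence $g_t$. Let
$\varrho_t(z,z')=y-y'-g_t(x,x')$. The function
$h_t(z,z')=\varrho_t(z,z')K_{(x,x')}-L(\tf-g_t)$ has mean zero. Its Hoeffding
decomposition is
\[
h_t(z,z')=h_{t,1}(z)+h_{t,2}(z')+h_{t,0}(z,z'),
\]
where $h_{t,1}(z)=\EX_{z'}h_t(z,z')$ and $h_{t,2}(z')=\EX_zh_t(z,z')$. The
remainder $h_{t,0}$ has mean zero in each variable. The three terms are
orthogonal, so for any fixed bounded operator $B$,
\begin{equation}\label{eq:orth}
\EX\|Bh_{t,i}\|^2\le\EX\bigl[\varrho_t^2\,\|BK_{(x,x')}\|^2\bigr]
\le\|B\|^2\cE(g_t),\qquad i=0,1,2.
\end{equation}
Let $\bar h_{t,2}$ and $\bar h_{t,0}$ be the averages of $h_{t,2}(z_j)$ and
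$h_{t,0}(z_t,z_j)$ over $j<t$. Then $e_t=f_t-g_t$ satisfies
\begin{equation}\label{eq:rec}
e_{t+1}=(I-\gamma_tL)e_t+\gamma_t(\cA_t+\cB_t),
\end{equation}
where
\[
\cA_t=\bar h_{t,2}+(L-\tL_t)e_t,\qquad
\cB_t=h_{t,1}(z_t)+\bar h_{t,0}+(\tL_t-\hL_t)e_t .
\]
The term $\cA_t$ is determined by $z_1,\dots,z_{t-1}$, and $\EX_t\cB_t=0$. Thus
$\gamma_t\cB_t=f_{t+1}-\EX_tf_{t+1}$, and \eqref{eq:opera} gives
\begin{equation}\label{eq:Bsize}
\|\cB_t\|\le2(2+\|f_t\|).
\end{equation}

\subsection{Estimation of the sample error}

For $\sigma\in[0,1]$ we have $\omega_{t+1}^T(\sigma)\le\exp(1-\sigma b_t)$, and so
\begin{equation}\label{eq:spec}
\sigma^q\,\omega_{t+1}^T(\sigma)\lesssim_q b_t^{-q},\qquad q\ge0,\quad 1\le t\le T.
\end{equation}
The estimate of $f_t$ in the next lemma is that of \cite[Lemma 1]{YZ}.

\begin{lemma}\label{lem:basic}
For $t\ge2$ we have $\|f_{t+1}\|^2\le\|f_t\|^2+4\gamma_t$,
$\max(\|f_t\|,\|g_t\|)\le2\sqrt{\tau_t}$ and $\cE(g_t)\le4$. For $t\le T$ we have
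$\|g_{T+1}-g_t\|_\rho\lesssim b_t/\tau_t$. If $\tau_t\to\infty$, then
$\|g_t\|^2=o(\tau_t)$.
\end{lemma}

\begin{proof}
Put $u_j=f_t(x_t,x_j)$ and $Y_j=y_t-y_j$. By Jensen's inequality and
$\gamma_t\le1$,
\[
\|f_{t+1}\|^2-\|f_t\|^2\le\frac{\gamma_t}{t-1}\sum_{j<t}
\bigl((u_j-Y_j)^2-2u_j(u_j-Y_j)\bigr)
=\frac{\gamma_t}{t-1}\sum_{j<t}(Y_j^2-u_j^2)\le4\gamma_t .
\]
Next, $\tf-g_t=\omega_2^{t-1}(L)\tf$ in $L^2_\rho$. This gives
$\cE(g_t)\le\cE(0)\le4$ and
$g_{T+1}-g_t=(I-\omega_t^T(L))\omega_2^{t-1}(L)\tf$. The bound on the last
function follows from $1-\omega_t^T(\sigma)\le\sigma b_t$ and
$\sigma\omega_2^{t-1}(\sigma)\lesssim1/\tau_t$. Finally, let $\sigma_k$ be the
positive eigenvalues of $L$ and $c_k$ the corresponding coefficients of $\tf$ in
$L^2_\rho$. Then $\sum_kc_k^2\le4$ and
\[
\frac{\|g_t\|^2}{\tau_t}
=\sum_k\frac{(1-\omega_2^{t-1}(\sigma_k))^2}{\sigma_k\tau_t}\,c_k^2
\le\sum_k\min\Bigl(\sigma_k\tau_t,\frac1{\sigma_k\tau_t}\Bigr)c_k^2 .
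\]
The right side is at most $4$. It tends to zero as $\tau_t\to\infty$, by
dominated convergence.
\end{proof}

We need two known concentration results. The first combines Theorems 4.1 and 3.4
of Pinelis \cite{Pin}.

\begin{lemma}\label{lem:pin}
Let $(d_t)$ be a finite martingale difference sequence in a separable Hilbert
space. Let $V$ be its predictable variation, that is, the sum of the conditional
expectations of $\|d_t\|^2$ given the past, and let $d^*=\max_t\|d_t\|$.
\begin{itemize}
\item[(a)] For $p\ge2$,
$\|\sum_td_t\|_{L^p}\lesssim\sqrt p\,\|V^{1/2}\|_{L^p}+p\|d^*\|_{L^p}$. For $p=2$
the last term can be omitted, by orthogonality.
\item[(b)] If $d^*\le a$ and $V\le v$ almost surely, then
$\EP(\|\sum_td_t\|\ge u)\le2(\mathrm ev/(ua))^{u/a}$ for all $u>0$.
\end{itemize}
\end{lemma}

The second is Theorem 4 of Hsu, Kakade and Zhang \cite{HKZ}, applied with both
signs. It is stated there for matrices and passes to operators by taking limits
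of finite-dimensional compressions.

\begin{lemma}\label{lem:hkz}
Let $Z_1,\dots,Z_m$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators
with $\|Z_1\|\le a$, $\|\EX Z_1^2\|\le v$ and $\Tr\EX Z_1^2\le vk$. For $u\ge2.6$,
\[
\EP\Bigl(\Bigl\|\frac1m\sum_{j=1}^mZ_j\Bigr\|>\sqrt{\frac{2vu}m}+\frac{au}{3m}\Bigr)
\le2k\,\mathrm e^{-u/2}.
\]
\end{lemma}

Fix $p\ge2$ and a starting time $n\ge2$. For $t\ge n$ we measure the error in the
norm
\[
|v|_t=\|(I+a_tL)^{1/2}v\|=(\|v\|^2+a_t\|v\|_\rho^2)^{1/2},\qquad
a_t=1+\sum_{i=n}^{t-1}\gamma_i ,
\]
and write $X_t=(\EX|e_t|_t^p)^{1/p}$. For $T\ge n$ put
\[
B_t=(I+a_{T+1}L)^{1/2}\omega_{t+1}^T(L),\qquad
\pi_t=\gamma_t\Bigl(\frac1{a_t}+\frac1{b_t}\Bigr),\qquad
\eta_t=\sqrt{\frac{p\,\tau_t\log t}t}.
\]
For $n\le t\le T$ we have $\max(a_t,b_t)\le a_{T+1}\le a_t+b_t$. Hence
\eqref{eq:spec} gives
\begin{equation}\label{eq:B}
\|B_t\|^2+\|B_t(I+a_tL)^{1/2}\|\lesssim\frac{a_{T+1}}{b_t}
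\le1+\frac{a_t}{b_t}=\frac{a_t\pi_t}{\gamma_t}.
\end{equation}
Similarly $\|B_{n-1}\|\lesssim1$, because $b_{n-1}=a_{T+1}$. Iterating
\eqref{eq:rec} from time $n$ yields
\begin{equation}\label{eq:duhamel}
(I+a_{T+1}L)^{1/2}e_{T+1}=B_{n-1}e_n+U_T+D_T+\cM_T,
\end{equation}
where
\[
U_T=\sum_{t=n}^T\gamma_tB_t\bar h_{t,2},\qquad
D_T=\sum_{t=n}^T\gamma_tB_t(L-\tL_t)e_t,\qquad
\cM_T=\sum_{t=n}^T\gamma_tB_t\cB_t .
\]
For fixed $T$, the summands of $\cM_T$ are martingale differences. Let $V_T$ be
their predictable variation. We collect the terms that do not involve $e_t$ in
\[
F_T=\|U_T\|_{L^p}+\sqrt p\,\Bigl(\sum_{t=n}^T\gamma_t^2
\bigl(\|B_th_{t,1}(z_t)\|_{L^2}^2+\|B_t\bar h_{t,0}\|_{L^p}^2\bigr)\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:step}
For $n\le t\le T$,
\begin{align}
\|D_T\|_{L^p}&\lesssim\sum_{i=n}^T\pi_i(\eta_i+\eta_i^2)X_i+\gamma_n,\label{eq:D}\\
\sqrt p\,\|V_T^{1/2}\|_{L^p}&\lesssim F_T+
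\Bigl(\sum_{i=n}^T\pi_i(\eta_i^2+\eta_i^4)X_i^2\Bigr)^{1/2}+\sqrt p\,\gamma_n,
\label{eq:V}\\
\|\gamma_tB_t\cB_t\|&\lesssim\gamma_t\sqrt{\tau_t}\,(1+\|f_t\|)
\lesssim\gamma_t\tau_t .\label{eq:jump}
\end{align}
\end{lemma}

\begin{proof}
Let $W=(I+a_tL)^{-1/2}$ and $\Delta_t=a_t\|W(\tL_t-L)W\|$. The operators
$Y_j=a_tWA_2(x_j)W$ are i.i.d.\ and satisfy $0\preceq Y_j\preceq a_tI$,
$\EX Y_j\preceq I$ and $\Tr\EX Y_j\le a_t$. Since $Y_j^2\preceq a_tY_j$, Lemma
\ref{lem:hkz} applies to $Y_j-\EX Y_j$ with $a=v=k=a_t$. Taking $u=12p\log t$, we
find that $\Delta_t\lesssim\eta_t+\eta_t^2$ outside an event of probability at
most $t^{-5p}$. On that event we still have $\Delta_t\le t$ and, by Lemma
\ref{lem:basic}, $|e_t|_t\lesssim t$. Consequently,
\begin{equation}\label{eq:Delta}
\begin{aligned}
\bigl\|\Delta_t|e_t|_t\bigr\|_{L^p}&\lesssim(\eta_t+\eta_t^2)X_t+t^{-3},\\
\bigl\|(1+\Delta_t)|e_t|_t^2\bigr\|_{L^{p/2}}&\lesssim(1+\eta_t^2)X_t^2+t^{-7}.
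\end{aligned}
\end{equation}
No independence between $\Delta_t$ and $e_t$ is needed here.

By \eqref{eq:B}, $\gamma_t\|B_t(L-\tL_t)e_t\|\lesssim\pi_t\Delta_t|e_t|_t$. Summing
and using $\pi_t\le2\gamma_n$ proves \eqref{eq:D}. Since $\hL_t^2\preceq\hL_t$,
\[
\gamma_t^2\,\EX_t\|B_t(\tL_t-\hL_t)e_t\|^2
\le\gamma_t^2\|B_t\|^2\langle e_t,\tL_te_t\rangle
\lesssim\pi_t\gamma_t(1+\Delta_t)|e_t|_t^2 .
\]
Also $\EX_t\|B_th_{t,1}(z_t)\|^2$ is deterministic, and by Jensen's inequality the
$L^{p/2}$ norm of $\EX_t\|B_t\bar h_{t,0}\|^2$ is at most
$\|B_t\bar h_{t,0}\|_{L^p}^2$. The triangle inequality in $L^{p/2}$, together with
\eqref{eq:Delta} and $p\gamma_t\lesssim\eta_t^2$, now gives \eqref{eq:V}. Finally,
\eqref{eq:jump} follows from \eqref{eq:Bsize}, Lemma \ref{lem:basic} and
$\|B_t\|^2\lesssim1+a_t\le2\tau_t$.
\end{proof}

\begin{theorem}\label{thm:contraction}
There is an absolute constant $c_0>0$ with the following property. If $N\ge n$ and
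\begin{equation}\label{eq:small}
\sum_{t=n}^T\pi_t(\eta_t+\eta_t^4)\le c_0
\end{equation}
for every terminal time $T\in[n,N]$, then
\[
X_{N+1}\lesssim\|e_n\|_{L^p}+\max_{n\le T\le N}F_T+\sqrt p\,\gamma_n
+p\,\mathbf 1_{\{p>2\}}\max_{n\le t\le N}\gamma_t\tau_t .
\]
\end{theorem}

\begin{proof}
Let $\Phi$ be the right side and let $X^*=\max_{n\le t\le N+1}X_t$, which is finite
by Lemma \ref{lem:basic}. We have $X_n\le\sqrt2\,\|e_n\|_{L^p}$. For the later
times, apply Lemmas \ref{lem:pin}(a) and \ref{lem:step} to \eqref{eq:duhamel} and
use $\eta^2\le\eta+\eta^4$. This gives $X^*\le C\Phi+C(c_0+\sqrt{c_0})X^*$ with an
absolute constant $C$. Choose $c_0$ so that $C(c_0+\sqrt{c_0})\le1/2$.
\end{proof}

To use capacity assumptions, we treat the label noise
$\varepsilon_i=y_i-f_\rho(x_i)$ separately. Given the inputs
$\mathbf x=(x_1,\dots,x_T)$, the $\varepsilon_i$ are independent and centered, with
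variance at most $1$. For a deterministic $v\in\HK$, define
\begin{equation}\label{eq:u}
u_2=v,\qquad u_{t+1}=(I-\gamma_t\hL_t)u_t+\gamma_t\zeta_t,\qquad
\zeta_t=\frac1{t-1}\sum_{j<t}(\varepsilon_t-\varepsilon_j)K_{(x_t,x_j)},
\end{equation}
and put $\bar\gamma=\sum_{t=2}^T\gamma_t/(t-1)$.

\begin{lemma}\label{lem:cov}
For $2\le t\le T$ and every Hilbert--Schmidt operator $A$ that is a function of
$\mathbf x$,
\[
\EX\bigl[\|Au_t\|^2\,\big|\,\mathbf x\bigr]\le(\|v\|^2+4\bar\gamma)\,\|A\|_{HS}^2 .
\]
\end{lemma}

\begin{proof}
Fix $\mathbf x$ and $w\in\HK$. Define $w_t=w$ and
$w_i=(I-\gamma_i\hL_i)w_{i+1}$ for $i=t-1,\dots,2$. For $1\le j<i<t$, give the
edge $\{i,j\}$ the weight $c_{ij}=\gamma_i/(i-1)$ and the value
$q_{ij}=w_{i+1}(x_i,x_j)$. Since $0\preceq\gamma_i\hL_i\preceq I$,
\[
\|w_i\|^2\le\|w_{i+1}\|^2-\gamma_i\langle w_{i+1},\hL_iw_{i+1}\rangle .
\]
Summing over $i$ gives $\|w_2\|^2+\sum_{j<i<t}c_{ij}q_{ij}^2\le\|w\|^2$. On the
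other hand, \eqref{eq:u} gives
\[
\langle w,u_t\rangle=\langle w_2,v\rangle
+\sum_{j<i<t}c_{ij}q_{ij}(\varepsilon_i-\varepsilon_j).
\]
The edges at any vertex $l$ have total weight at most
$\gamma_2+\bar\gamma\le2\bar\gamma$. By the Cauchy--Schwarz inequality, the squared
coefficient of $\varepsilon_l$ is therefore at most $2\bar\gamma$ times the sum of
$c_{ij}q_{ij}^2$ over those edges. Each edge has two endpoints, so
\[
\EX[\langle w,u_t\rangle^2\,|\,\mathbf x]\le(\|v\|^2+4\bar\gamma)\|w\|^2 .
\]
Apply this with $w=A^*\phi_k$ and sum over an orthonormal basis $(\phi_k)$.
\end{proof}

\begin{theorem}\label{thm:noise}
Let $\nu_t=b_t^{-2}\cN_*(1/b_t)$ and $\nu_t'=b_t^{-2}\cN(1/b_t)$. The sequence
\eqref{eq:u} satisfies
\[
\EX\|u_{T+1}-\omega_2^T(L)v\|_\rho^2\lesssim(1+\|v\|^2+\bar\gamma)\,\Sigma_T,
\]
where
\[
\Sigma_T=\sum_{t=2}^T\gamma_t^2\nu_t+\sum_{t=2}^T\frac{\gamma_t^2\nu_t'}t
+\Bigl(\sum_{t=2}^T\gamma_t\sqrt{\frac{\nu_t}t}\Bigr)^2 .
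\]
\end{theorem}

\begin{proof}
Put $P_t=L^{1/2}\omega_{t+1}^T(L)$ and $H=1+\|v\|^2+\bar\gamma$. By
\eqref{eq:spec}, $P_t^2\preceq Cb_t^{-2}(L+b_t^{-1}I)^{-1}$. Hence
\begin{equation}\label{eq:traces}
\EX\|P_tm_i(x)\|^2+\EX\|P_tA_i(x)\|_{HS}^2\lesssim\nu_t\quad(i=1,2),\qquad
\EX\|P_tK_{(x,x')}\|^2\lesssim\nu_t' .
\end{equation}
We must estimate $\sum_t\gamma_tP_t\xi_t$ in $L^2$, where
$\xi_t=\zeta_t+(L-\hL_t)u_t$. The predictable part of $\xi_t$ is
\[
\EX_t\xi_t=-\frac1{t-1}\sum_{j<t}\varepsilon_jm_2(x_j)+(L-\tL_t)u_t .
\]
Both the first term and $L-\tL_t$ are averages of $t-1$ independent centered
variables. Lemma \ref{lem:cov} with $A=P_t(L-\tL_t)$ and \eqref{eq:traces} give
$\EX\|P_t\EX_t\xi_t\|^2\lesssim H\nu_t/t$. By the triangle inequality, the
predictable parts contribute the third term of $\Sigma_T$.

The differences $P_t(\xi_t-\EX_t\xi_t)$ are orthogonal. Since $Lu_t$ is
predictable, Lemma \ref{lem:cov} with $A=P_t\hL_t$ gives
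\[
\EX\|P_t(\xi_t-\EX_t\xi_t)\|^2\le\EX\|P_t(\zeta_t-\hL_tu_t)\|^2
\lesssim\EX\|P_t\zeta_t\|^2+H\,\EX\|P_t\hL_t\|_{HS}^2 .
\]
Given $z_t$, the variables $\zeta_t$ and $\hL_t$ are averages of $t-1$ i.i.d.\
terms, with means $\varepsilon_tm_1(x_t)$ and $A_1(x_t)$. Splitting each second
moment into squared mean and variance, and using \eqref{eq:traces}, bounds the
right side by $CH(\nu_t+\nu_t'/t)$. This gives the first two terms of $\Sigma_T$.
\end{proof}

\subsection{Estimates of the approximation error}

The next lemma is \cite[Lemma 5]{YZ}, apart from the constants.

\begin{lemma}\label{lem:approx}
We have
$\|g_{T+1}-\tf\|_\rho\le\cK\bigl((2\mathrm e\sum_{t=2}^T\gamma_t)^{-1/2},\tf\bigr)$.
Under \eqref{eq:source}, $\|g_t-\tf\|_\rho\lesssim_\beta R\,\tau_t^{-\beta}$ for all
$t\ge2$.
\end{lemma}

\begin{proof}
For $f\in\HK$,
$\|\omega_2^T(L)\tf\|_\rho\le\|f-\tf\|_\rho+\|L^{1/2}\omega_2^T(L)\|\,\|f\|$. The
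first claim follows because
$\sqrt\sigma\,\mathrm e^{-u\sigma}\le(2\mathrm eu)^{-1/2}$. The second is
\eqref{eq:spec} with $q=\beta$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

From now on, implicit constants may depend on the fixed parameters of the
statement being proved. They do not depend on $T$, $n$ or $p$. The following two
lemmas are proved in the Appendix.

\begin{lemma}\label{lem:sum}
For $2\le n\le T$, each of the sums $\sum_{t=n}^T\gamma_ta_t^{q-1}$ and
$\sum_{t=n}^T\gamma_tb_t^{q-1}$ is $O(a_{T+1}^q)$ if $0<q\le1$, is
$O(\log a_{T+1})$ if $q=0$, and is $O(1)$ if $q<0$. The constants depend only on
$q$. In particular, $\sum_{t=n}^T\pi_t\lesssim\log T$.
\end{lemma}

For the step sizes \eqref{eq:poly}, put $G_T=(\sum_{t=2}^T\gamma_t^2)^{1/2}$. Then
\[
\tau_T\asymp T^{1-\theta},\qquad G_T\gtrsim1+T^{1/2-\theta},\qquad
G_T/\sqrt{\tau_{T+1}}\asymp r_T .
\]

\begin{lemma}\label{lem:poly}
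Let the step sizes be given by \eqref{eq:poly} and let $p\ge2$.
\begin{itemize}
\item[(a)] $F_T\lesssim p\,G_T$ for all $2\le n\le T$.
\item[(b)] There is $C_1=C_1(\theta,\mu)\ge1$ such that \eqref{eq:small} holds for
all $T\ge n\ge C_1p^{3/(2\theta)}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\sum_{t=2}^T\gamma_t\ge T^{1-\theta}/(2\mu)$, Lemma \ref{lem:approx} gives
the stated bound on the approximation error. For the sample error, take
$n=\lceil C_1p^{3/(2\theta)}\rceil$ and suppose $T\ge2n$. Then
$a_{T+1}\asymp\tau_{T+1}$, and by Lemma \ref{lem:basic},
\[
\|e_n\|\lesssim n^{\theta/2}\,n^{1/2-\theta}\lesssim p^{3/4}G_T .
\]
Also $\max_{t\le T}\gamma_t\tau_t\lesssim1+T^{1-2\theta}$. Theorem
\ref{thm:contraction} and Lemma \ref{lem:poly} now give
\begin{equation}\label{eq:moment}
\bigl\|(I+\tau_{T+1}L)^{1/2}e_{T+1}\bigr\|_{L^p}
\lesssim p\,\bigl(G_T+\mathbf 1_{\{p>2\}}T^{1-2\theta}\bigr).
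\end{equation}
Dividing by $\sqrt{\tau_{T+1}}$, we obtain
\[
(\EX\|e_{T+1}\|_\rho^p)^{1/p}\lesssim
p\,\bigl(r_T+\mathbf 1_{\{p>2\}}T^{(1-3\theta)/2}\bigr).
\]
For (a), take $p=2$. For (b), take $p=2+\log(1/\delta)$ and use
$\EP(|Z|>\mathrm e\|Z\|_{L^p})\le\mathrm e^{-p}$. In both cases
$p\le3T^{\theta/2}$, so $n\lesssim T^{3/4}$. The requirement $T\ge2n$ thus holds
for all $T\ge T_0(\theta,\mu)$. For $T<T_0$, both claims follow from
$\|e_{T+1}\|\le4\sqrt{\tau_{T+1}}$ after enlarging $C$.
\end{proof}

In the same way, the case $p=2$ of \eqref{eq:moment} shows that
\begin{equation}\label{eq:Knorm}
\EX\|e_t\|^2\lesssim G_t^2\qquad\text{for all }t\ge2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use kernels $K((x,x'),(u,u'))=\langle\psi(x),\psi(u)\rangle$, where $\psi$ is a
continuous map from $[0,1]$ to the unit ball of $\ell^2$. Then $\HK$ is isometric
to the closed span of the range of $\psi$. With $\psi_t=\psi(x_t)$ and
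$\bar y_t=\frac1{t-1}\sum_{j<t}y_j$, OPERA reads
\begin{equation}\label{eq:special}
f_{t+1}=f_t-\gamma_t(\langle f_t,\psi_t\rangle-y_t+\bar y_t)\psi_t .
\end{equation}

(a) Let $m=\lceil2\tau_{T+1}+4/\theta\rceil$. Let $x$ be uniform on $m$ points at
which $\psi$ takes orthonormal values, and extend $\psi$ piecewise linearly. Let
$y$ be a symmetric sign independent of $x$, so that $\tf=0$. By
\eqref{eq:special}, $f_{T+1}=\sum_{i=1}^Ty_iw_i$, where the $w_i$ depend only on the
inputs. For $i\ge2$,
\[
w_i=\gamma_i\Pi_i\psi_i-\sum_{t=i+1}^T\frac{\gamma_t}{t-1}\Pi_t\psi_t,\qquad
\Pi_i=\prod_{t=i+1}^T(I-\gamma_t\psi_t\otimes\psi_t).
\]
Each $\Pi_i$ is diagonal with entries in $[0,1]$. We have
$\EX\langle\Pi_i\psi_i,\psi_i\rangle=\prod_{t=i+1}^T(1-\gamma_t/m)\ge1-\tau_{T+1}/m$,
and $\EX\langle\Pi_t\psi_t,\psi_i\rangle\le1/m$ for $t>i$. Moreover
$\sum_{t>i}\gamma_t/(t-1)\le2\gamma_i/\theta$. Therefore
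$\EX\langle w_i,\psi_i\rangle\ge\gamma_i/2$, and
\[
\EX\|f_{T+1}\|_\rho^2=\frac1m\sum_{i=1}^T\EX\|w_i\|^2\ge\frac{G_T^2}{4m}\gtrsim r_T^2 .
\]

(b) Let $v_0,v_2,v_3,\dots$ be orthonormal. For $k\ge2$ put $T_k=2^{k^2}$,
$p_k=k/T_k$ and $c_k=\tau_{2T_k}^{-1/2}$. Let $(\psi(x),y)$ take
\begin{itemize}
\item each of the two values $\pm(c_kv_k,1)$ with probability $2^{-k-1}$;
\item each of the two values $(\frac12(v_0\pm v_k/k),0)$ with probability $p_k/2$;
\item the value $(\frac12v_0,0)$ with the remaining probability
$\frac12-\sum_kp_k>0$.
\end{itemize}
The features in the first family tend to $0$, and those in the second tend to
$v_0/2$. Assign the first family to points of $(0,1/2)$ decreasing to $0$, and the
second to points of $(1/2,1)$ increasing to $1$. Set $\psi(0)=0$ and
$\psi(1)=v_0/2$, and interpolate linearly. This defines a continuous $\psi$.

By symmetry, $\EX y=0$ and $L$ is diagonal. We have $Lv_0=v_0/8$ and
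$Lv_k=\sigma_kv_k$ with $\sigma_k=2^{-k}c_k^2+p_k/(4k^2)$. Also
$L\tf=\sum_k2^{-k}c_kv_k$, so $\langle g_t,v_0\rangle=0$ for all $t$. Since
$\sigma_k\tau_{2T_k}\le2^{-k}+1/(2k)\le1/2$, for $T_k<t\le2T_k$ we get
\[
\langle g_t,v_k\rangle=2^{-k}c_k\sum_{i=2}^{t-1}\gamma_i\,\omega_{i+1}^{t-1}(\sigma_k)
\ge2^{-k-1}c_k(\tau_t-1).
\]
Put $\psi_k^*=\frac12(v_0+v_k/k)$. For these $t$ it follows that
$\langle g_t,\psi_k^*\rangle\ge\Lambda_k:=c\,k^{-1}2^{-k}T_k^{(1-\theta)/2}$, with
$c=c(\theta,\mu)>0$.

Let $\Omega_k$ be the event that, for some $t\in(T_k,2T_k]$, both $\psi_t=\psi_k^*$
and $\|e_t\|\le\Lambda_k/2$. The feature $\psi_k^*$ fails to occur in this interval
with probability at most $\mathrm e^{-k/2}$. Since $\psi_t$ is independent of $e_t$,
a union bound and \eqref{eq:Knorm} give
\[
\EP(\Omega_k^c)\le\mathrm e^{-k/2}+CT_kp_k\frac{G_{2T_k}^2}{\Lambda_k^2}
\le\mathrm e^{-k/2}+C'k^34^kT_k^{-\theta}\longrightarrow0 .
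\]
Hence, almost surely, infinitely many $\Omega_k$ occur. At the time $t$ given by
$\Omega_k$, equation \eqref{eq:special} yields
$|\langle e_{t+1}-e_t,v_0\rangle|\ge\frac12\gamma_t(\Lambda_k/2-1)$. As
$\|v\|_\rho^2\ge\langle v,v_0\rangle^2/8$, for large $k$ we conclude that
\[
\max(\|e_t\|_\rho,\|e_{t+1}\|_\rho)\gtrsim k^{-1}2^{-k}\,T_k^{(1-3\theta)/2}.
\]
This proves (b), because $k^{-1}2^{-k}T_k^\epsilon\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
The approximation error tends to $\inf_{f\in\HK}\|f-\tf\|_\rho$ by Lemma
\ref{lem:approx}. The case $\theta<1/3$ thus follows from Theorem
\ref{thm:lower}(b) with $\epsilon=(1-3\theta)/2$. The case $\theta>1/3$ follows
from Theorem \ref{thm:main}(b) with $\delta=T^{-2}$ and the Borel--Cantelli lemma.
It remains to show that $\|e_{T+1}\|_\rho\to0$ almost surely when $\theta=1/3$. In
that case $\tau_T\asymp T^{2/3}$ and $G_T\asymp T^{1/6}$.

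First we show that
\begin{equation}\label{eq:littleo}
\|f_t\|=o(t^{1/3})\qquad\text{almost surely.}
\end{equation}
Let $t_k=k^6$. By \eqref{eq:Knorm}, $\sum_k\EX\|e_{t_k}\|^2/\tau_{t_k}<\infty$.
Together with $\|g_t\|^2=o(\tau_t)$, this gives $\|f_{t_k}\|^2=o(\tau_{t_k})$ almost
surely. For $t_k\le t\le t_{k+1}$, Lemma \ref{lem:basic} gives
$\|f_t\|^2\le\|f_{t_k}\|^2+4(\tau_{t_{k+1}}-\tau_{t_k})$. Since
$\tau_{t_{k+1}}/\tau_{t_k}\to1$, \eqref{eq:littleo} follows.

Next we use \eqref{eq:duhamel} with $n=2$ and $p=24$, so that $a_t=\tau_t$ and
$e_n=0$. By \eqref{eq:moment} for large $t$ and Lemma \ref{lem:basic} for the
remaining $t$, we have $X_t\lesssim t^{1/3}$. Also
$\eta_t\lesssim t^{-1/6}\sqrt{\log t}$. Lemmas \ref{lem:step}, \ref{lem:sum} and
\ref{lem:poly}(a) then give
\[
\|U_T\|_{L^p}+\|D_T\|_{L^p}+\|V_T^{1/2}\|_{L^p}\lesssim T^{1/6}\log^2T .
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely
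\begin{equation}\label{eq:eventually}
\|U_T+D_T\|\le T^{1/4}\quad\text{and}\quad V_T\le T^{1/2}
\qquad\text{for all large }T.
\end{equation}

Finally we treat $\cM_T$. By \eqref{eq:jump}, its $t$-th summand has norm at most
$C(1+\|f_t\|)$. Fix $\epsilon>0$. Form $\cM_T'$ by keeping the $t$-th summand only
if $C(1+\|f_t\|)\le\epsilon T^{1/3}$ and the predictable variation up to and
including $t$ is at most $T^{1/2}$. Both conditions are determined by
$z_1,\dots,z_{t-1}$, so Lemma \ref{lem:pin}(b) applies and gives
\[
\EP(\|\cM_T'\|\ge12\epsilon T^{1/3})
\le2\Bigl(\frac{\mathrm e\,T^{1/2}}{12\epsilon^2T^{2/3}}\Bigr)^{12}=O(T^{-2}).
\]
By \eqref{eq:littleo} and \eqref{eq:eventually}, almost surely $\cM_T'=\cM_T$ for
all large $T$. Letting $\epsilon\to0$ along a sequence, we get
$\|\cM_T\|=o(T^{1/3})$ almost surely. Hence
$\|e_{T+1}\|_\rho\le\tau_{T+1}^{-1/2}\|U_T+D_T+\cM_T\|\to0$.
\end{proof}

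We turn to the rates. If \eqref{eq:source} holds with $\beta\ge1/2$, then $\tf$
agrees almost everywhere with some $f_*\in\HK$ with $\|f_*\|\le R$. The sequence
$u_t=f_t-f_*$ almost surely satisfies \eqref{eq:u} with $v=-f_*$. Theorem
\ref{thm:noise} therefore gives
\begin{equation}\label{eq:well}
\EX\|e_{T+1}\|_\rho^2\lesssim(1+\bar\gamma)\Sigma_T\qquad\text{when }\beta\ge1/2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:anytime}]
By Lemma \ref{lem:approx}, the squared approximation error is
$O(\tau_{T+1}^{-2\beta})=O(T^{-\theta})$. In case (a) we have $\theta<1/2$, and
Theorem \ref{thm:main}(a) gives $\EX\|e_{T+1}\|_\rho^2\lesssim T^{-\theta}$.

In case (b) we have $\bar\gamma\lesssim1$ and $\nu_t\le\nu_t'\lesssim b_t^{s-2}$.
For $t\le T/2$ we use $b_t\asymp\tau_{T+1}$. For $t>T/2$ we use
$\gamma_t\lesssim T^{-\theta}$ and Lemma \ref{lem:sum}. This gives
\[
\Sigma_T\lesssim\tau_{T+1}^{s-2}\Bigl(G_T^2+\Bigl(\sum_{t\le T}t^{-\theta-1/2}\Bigr)^2\Bigr)
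+T^{-\theta}+\frac{\tau_{T+1}^s}T .
\]
The last term is $O(T^{-\theta})$. If $\beta>1/2$, the large parenthesis is bounded
and $2-s\ge2\beta$. If $\beta=1/2$, it is $O(\log^2T)$ and $2-s>2\beta$. In both
cases $\Sigma_T\lesssim T^{-\theta}$, and \eqref{eq:well} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Put $\Gamma=T^{1/(2\beta+s)}$ and $\gamma=\Gamma/T$. Then $\gamma_t\le\gamma$,
$\tau_{T+1}\asymp\Gamma$ and $\Gamma^s/T=\Gamma^{-2\beta}$. Since $2\beta+s>1$, the
number $\gamma$ is a negative power of $T$, so
$\bar\gamma\lesssim\gamma\log T\lesssim1$. By Lemma \ref{lem:approx}, it suffices
to prove $\EX\|e_{T+1}\|_\rho^2\lesssim\Gamma^{-2\beta}$. By Lemma \ref{lem:basic},
we may assume that $T$ exceeds a constant.

\emph{Step 1: the bound $\Sigma_T\lesssim\Gamma^s/T$.} We have
$\nu_t\lesssim b_t^{s-2}$, $\nu_t'\le1/b_t$ and
\[
b_t\ge\sum_{i=t}^T\gamma_i\gtrsim\Gamma\Bigl(1-\frac{t-1}T\Bigr)^{1+1/s}.
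\]
Hence $\gamma_t\lesssim\gamma(b_t/\Gamma)^{1/(1+s)}$ for all $t$, and
$b_t\asymp\Gamma$ for $t\le T/2$. Lemma \ref{lem:sum} with
$q=s-1+\frac1{1+s}=\frac{s^2}{1+s}$ gives
\[
\sum_t\gamma_t^2\nu_t\lesssim\gamma\,\Gamma^{-1/(1+s)}\sum_t\gamma_tb_t^{q-1}
\lesssim\gamma\,\Gamma^{s-1}=\Gamma^s/T .
\]
We split the other two sums at $T/2$ and use Lemma \ref{lem:sum} on the second
half:
\begin{align*}
\sum_t\frac{\gamma_t^2\nu_t'}t&\lesssim\frac{\gamma^2\log T}\Gamma
+\frac{\gamma\log T}T\lesssim\frac1T,\\
\sum_t\gamma_t\sqrt{\nu_t/t}&\lesssim\gamma\sqrt T\,\Gamma^{s/2-1}
+T^{-1/2}\Gamma^{s/2}=2(\Gamma^s/T)^{1/2}.
\end{align*}
This proves the bound. By \eqref{eq:well}, the theorem follows for $\beta\ge1/2$.

\emph{Step 2: the case $\beta<1/2$.} Let $f_t^\circ$ be the iterates of OPERA on the
noiseless examples $(x_t,f_\rho(x_t))$. Then $u_t=f_t-f_t^\circ$ satisfies
\eqref{eq:u} with $v=0$. Theorem \ref{thm:noise} and Step 1 give
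$\EX\|f_{T+1}-f_{T+1}^\circ\|_\rho^2\lesssim\Gamma^{-2\beta}$.

To estimate $f^\circ_{T+1}-g_{T+1}$, we apply Theorem \ref{thm:contraction} to the
noiseless distribution with $p=n=2$ and $N=T$. This distribution has the same
sequence $g_t$, and its risk at $g_t$ is
$\|g_t-\tf\|_\rho^2\lesssim\tau_t^{-2\beta}$. Fix a terminal time $T'\le T$, and let
$b_t,B_t,\pi_t$ refer to $T'$. We have $\tau_t/t\le\gamma+1/t$ and
$\pi_t\le2\gamma$. Splitting the sum at $t=1/\gamma$ gives
\begin{equation}\label{eq:pisum}
\sum_{t=2}^{T'}\pi_t\sqrt{\tau_t/t}\lesssim\gamma\sum_{t\le1/\gamma}t^{-1/2}
+\sqrt\gamma\sum_{t=2}^{T'}\pi_t\lesssim\sqrt\gamma\log T .
\end{equation}
Since $\eta_t+\eta_t^4\lesssim\sqrt{\tau_t/t}\,\log^2T$, condition \eqref{eq:small}
holds for all $T'\le T$ once $T$ is large. By \eqref{eq:B},
$\gamma_t(\|B_t\|+\|B_t\|^2)\lesssim\pi_t\tau_t$. Moreover, $\bar h_{t,2}$ is an
average of $t-1$ independent centered terms. Thus \eqref{eq:orth} and
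\eqref{eq:pisum} yield
\[
F_{T'}\lesssim\sum_{t=2}^{T'}\pi_t\tau_t^{1/2-\beta}\sqrt{\tau_t/t}
+\Bigl(\gamma\sum_{t=2}^{T'}\pi_t\tau_t^{1-2\beta}\Bigr)^{1/2}
\lesssim\Gamma^{1/2-\beta}\sqrt\gamma\log T\lesssim\Gamma^{1/2-\beta}.
\]
Theorem \ref{thm:contraction} gives
$\tau_{T+1}\EX\|f_{T+1}^\circ-g_{T+1}\|_\rho^2\lesssim\Gamma^{1-2\beta}$, as
required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
(a) Here we keep $\kappa^2=\sum\sigma_{kl}$. The functions
$\sqrt{\sigma_{kl}}\,\mathrm e^{2\pi\mathrm i(k\cdot x+l\cdot x')}$ form an
orthonormal basis of the complexification of $\HK$. In this basis $L$ is diagonal
with entries $\sigma_{kl}$, and $K_{(x,x')}$ has coordinates
$\sqrt{\sigma_{kl}}\,\mathrm e^{-2\pi\mathrm i(k\cdot x+l\cdot x')}$. After
integration in $x'$, the coordinates of $m_1(x)$ vanish unless $l=0$. The entry of
$A_1(x)$ at $((k,l),(k',l'))$ has modulus
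$\sqrt{\sigma_{kl}\sigma_{k'l}}\,\mathbf 1_{\{l=l'\}}$. The diagonal entries of
$m_1\otimes m_1$ and $A_1^2$ are therefore $\sigma_{k0}\mathbf 1_{\{l=0\}}$ and
$\sigma_{kl}\sum_{k'}\sigma_{k'l}$. Since $\sigma_{kl}\le\sigma_{k0}$,
\[
\Tr\bigl(A_1(x)^2(L+\lambda I)^{-1}\bigr)
=\sum_{k',l}\sigma_{k'l}\sum_k\frac{\sigma_{kl}}{\sigma_{kl}+\lambda}
\le\kappa^2\sum_k\frac{\sigma_{k0}}{\sigma_{k0}+\lambda}.
\]
The terms with $m_2$ and $A_2$ are symmetric. As $\sigma_{k0}=(1+|k|^2)^{-\alpha}$,
we get
$\cN_*(\lambda)\le\sum_k\sigma_{k0}/(\sigma_{k0}+\lambda)\lesssim\lambda^{-d/(2\alpha)}$.
The Fourier coefficients of $\tf$ are supported on the frequencies $(k,0)$ and
$(0,k)$ with $k\ne0$. Hence
$\|L^{-\beta}\tf\|_\rho^2\le2\|f_\rho\|_{H^{2\alpha\beta}}^2$.

(b) This is the standard hypercube argument. Fix a smooth $\chi\ne0$ with compact
support in $(0,1)^d$ and integral zero. Let $m=\lceil T^{1/(2r+d)}\rceil$ and
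$\chi_i(x)=c\,m^{-r}\chi(mx-i)$ for $i\in\{0,\dots,m-1\}^d$. Consider $y\in\{-1,1\}$
with $f_\rho=\sum_i\pm\chi_i$. For every integer $j\ge0$ we have
$\|f_\rho\|_{H^j}\lesssim_jc\,m^{j-r}$. By interpolation, a small $c$ ensures
$\|f_\rho\|_{H^r}\le1$, and also $|f_\rho|\le1/2$. Two sign patterns that differ in
one place give sample distributions with Kullback--Leibler divergence
$O(Tm^{-2r-d})=O(1)$. The $m^d$ functions $\chi_i(x)-\chi_i(x')$ are orthogonal in
$L^2_\rho$, with squared norms of order $m^{-2r-d}$. Project $\widehat f$ onto them
and apply Assouad's lemma \cite[Theorem 2.12]{Tsy}, by which a bounded divergence
between neighbours forces a constant fraction of the signs to be misestimated in
expectation, for some pattern. The risk is then at least of order $m^{-2r}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For polynomially decaying step sizes we have found the worst-case sample error of
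OPERA and the exact threshold $\theta=1/3$ for almost sure convergence. With a known
horizon, its last iterate is minimax optimal, and the relevant capacity is the
marginal effective dimension.

Some questions remain. Theorems \ref{thm:anytime} and \ref{thm:minimax} are
mean-square statements, and we have not determined when their rates hold with
exponential confidence. Their step sizes depend on $\beta$, and in Theorem
\ref{thm:minimax} also on $s$ and $T$. The range $2\beta+s\le1$ is not covered by
Theorem \ref{thm:minimax}. Finally, that proof uses the averaging over all earlier
examples, and we do not know how small a memory buffer would preserve the dependence
on $\cN_*$.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Since $a_{t+1}=a_t+\gamma_t\le2a_t$, for $q\le1$ we have
\[
\gamma_ta_t^{q-1}\le2^{1-q}\int_{a_t}^{a_{t+1}}u^{q-1}\,du .
\]
The same holds for $\gamma_tb_t^{q-1}$ with the interval $[b_t,b_{t-1}]$. In each
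case the intervals partition $[1,a_{T+1}]$, and $a_{T+1}\le T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
(a) Write $\tau=\tau_{T+1}$. All sums over $t$ are restricted to $[n,T]$. By
\eqref{eq:B}, $\|B_t\|^2\lesssim\tau/b_t$, and in particular $\|B_t\|\lesssim1$ for
$t\le T/2$. For $t>T/2$ we have $\gamma_t\asymp\gamma_T$ and $\tau_t\asymp\tau$.
Note that $\gamma_T\tau\lesssim G_T^2$. By Lemma \ref{lem:basic} and
\eqref{eq:orth}, each $h_{t,i}$ has second moment at most $4$ and norm
$O(\sqrt{\tau_t})$. We estimate the three parts of $F_T$ in turn.

\emph{The part with $h_{t,1}$.} The times $t\le T/2$ contribute $O(G_T^2)$ to
$\sum_t\gamma_t^2\EX\|B_th_{t,1}\|^2$. For $t>T/2$, we use the first inequality of
\eqref{eq:orth} and $\varrho_t^2\le2\varrho_{T+1}^2+2(g_{T+1}-g_t)^2$. The
telescoping bound $\sum_t\gamma_tL\,\omega_{t+1}^T(L)\preceq I$ implies
$\sum_t\gamma_tB_t^2\preceq2\tau I$. Therefore, by Lemma \ref{lem:basic},
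\[
\sum_{t>T/2}\gamma_t^2\,\EX\|B_th_{t,1}\|^2\lesssim\gamma_T\tau\,\cE(g_{T+1})
+\gamma_T\sum_{t>T/2}\gamma_t\frac\tau{b_t}\Bigl(\frac{b_t}\tau\Bigr)^2
\lesssim\gamma_T\tau\lesssim G_T^2 .
\]

\emph{The part with $\bar h_{t,0}$.} Given $z_t$, this is an average of $t-1$
independent centered vectors of norm $O(\sqrt{\tau_t})$. Hence
$\|\bar h_{t,0}\|_{L^p}^2\lesssim p\tau_t/t\lesssim p\,t^{-\theta}$. This follows
from Lemma \ref{lem:pin}(a) if $p\le t$, and is trivial if $p>t$. By Lemma
\ref{lem:sum},
\[
\sum_t\gamma_t^2\|B_t\bar h_{t,0}\|_{L^p}^2
\lesssim p\,\bigl(G_T^2+\gamma_T\tau\,T^{-\theta}\log T\bigr)\lesssim p\,G_T^2 .
\]

\emph{The part $U_T$.} Write $U_T=\sum_{j<T}Z_j$ with the independent centered
vectors
\[
Z_j=\sum_{t>j}\frac{\gamma_t}{t-1}B_th_{t,2}(z_j).
\]
Lemma \ref{lem:sum} gives
$\sum_{t>T/2}\gamma_t\|B_t\|/t\lesssim\tau/T\lesssim T^{-\theta}$. Hence
$\|Z_j\|_{L^2}\lesssim j^{-\theta}$, and $\sum_j\EX\|Z_j\|^2\lesssim G_T^2$. By the
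Cauchy--Schwarz inequality we also have, almost surely,
\[
\|Z_j\|\lesssim\sum_{t\le T/2}\frac{\gamma_t\sqrt{\tau_t}}t+T^{-\theta}\sqrt\tau
\lesssim G_T\Bigl(\sum_{t\ge2}t^{-1-\theta}\Bigr)^{1/2}+T^{1/2-\theta}\lesssim G_T .
\]
Lemma \ref{lem:pin}(a) gives $\|U_T\|_{L^p}\lesssim p\,G_T$. The three estimates
together prove (a).

(b) For $t\ge n\ge p^{3/(2\theta)}$ we have
$\eta_t^2\lesssim p\,t^{-\theta}\log t\le t^{-\theta/3}\log t$, and so
$\eta_t+\eta_t^4\lesssim t^{-\theta/7}$. Divide $[n,T]$ into the blocks
$[2^ln,2^{l+1}n)\cap[n,T]$, $l\ge0$. Replacing $n$ and $T$ by the first and last
points of a block can only decrease $a_t$ and $b_t$ on that block. By Lemma
\ref{lem:sum}, the sum of $\pi_t$ over the $l$-th block is thus
$O(\log(2^{l+1}n))$. It follows that
\[
\sum_{t=n}^T\pi_t(\eta_t+\eta_t^4)\lesssim\sum_{l\ge0}(2^ln)^{-\theta/7}\log(2^{l+1}n)
\lesssim n^{-\theta/8}.
\]
The left side is therefore at most $c_0$ when $C_1$ is large enough.
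\end{proof}

\end{document}
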